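# Support Recovery from Difference Sets for Arbitrary Independent Pixels: A Collision Threshold at Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse phase retrieval, the support $V\subset\mathbb Z^d$ of a signal is often sought from its difference set $V-V$, given without multiplicities. Novikov and White treated Gaussian supports with $s=n^{d\theta}$ points, $\theta<1/2$, and pointed to repeated differences as the source of difficulty. We determine what a bound on such collisions guarantees when pixels are occupied independently with *arbitrary* probabilities. Let $s$ be the expected size of $V$. Let $E$ bound the additive energy of the probabilities, which counts expected collisions together with a diagonal term. If $E\ll s^{4/3}$, one algorithm recovers $V$ with high probability in nearly linear time, for every model. If $E\gg s^{4/3}$, there is a model for which every method fails with high probability. For $s^{4/3}\ll E\le s^2/\ln^{13}s$, the minimax number of wrong pixels has order $\min(E^3/s^4,E/s)$, and the algorithm attains this order up to $E=s^{3/2}/\ln^4 s$. Thus, among models with no more energy than the Gaussian one, guaranteed exact recovery ends at $\theta=3/8$. We also extend nearly linear time recovery for $\theta<1/2$ to every dimension and every model whose squared probabilities sum to at most $s^{-\varepsilon}$, for fixed $\varepsilon>0$.

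## I. Introduction

A diffraction experiment records the magnitude of a Fourier transform and loses its phase. With enough samples, these data are equivalent to the autocorrelation of the signal. When the signal is sparse, a standard strategy is to locate its nonzero entries first and to compute their values afterwards [2], [3].

### A. The combinatorial problem

For generic signal values, a signal with support $V$ has an autocorrelation with support
$$W=\mathrm{diff}(V)=\{v-v':v,v'\in V\}.$$

**Definition 1 (Support recovery).** Given the set $W$, determine $V$ up to translation and reflection.

Novikov and White [1] introduced the algorithm MISTR for this problem in dimension $d\ge2$. Their guarantee covers a Gaussian cloud of $s=n^{d\theta}$ scatterers in a window of about $n^d$ pixels, for $\theta<1/2$. They offer two explanations of its success. The first, following [4], is that few differences are repeated. There are roughly $s^4/n^d$ such *collisions*, a vanishing fraction of $s^2$ when $\theta<1/2$. The second is that the convex hull is nearly round. They remark that the guarantee should extend to any process whose hull has a positively curved limit, and they leave the uniform distribution on a cube open.

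We ask how far these explanations carry once the Gaussian distribution is dropped.

### B. Related work

Intersecting translates of $W$ to locate $V$ goes back at least to Fienup, Crimmins and Holsztynski [5]. Jaganathan, Oymak and Hassibi [2] (see also [6]) analyzed repeated intersections for uniformly random supports on a line, up to sparsity $n^{1/2-\varepsilon}$. Their algorithm TSPR and MISTR are the closest predecessors of this work. Each is analyzed for a specific distribution, and each starts from extreme points of $V$. So does the backtracking algorithm of [7], which requires multiplicities. The uniqueness results of [3], [8] need no distribution, but they assume that there are no collisions at all. We know of no earlier distribution-free bound on how many collisions can be tolerated.

Several of our tools are classical: additive energy [9], Singer's difference sets [10], a one-sided form of Rosenthal's inequality [11], and decoupling by random coloring [12]. Our lower bound uses pixels whose status does not affect the data, like the disguised items of group testing [13].

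### C. Our contribution and organization of the paper

Let pixels be occupied independently, with expected total $s$ and additive energy at most $E$ (defined in Section III-A). We find the number of wrong pixels made by the best estimator in the worst model, up to a constant factor. The middle column below uses the conversion $E=s^4/n^d$.

| Energy bound | Sparsity exponent | Minimax number of errors |
|---|---|---|
| $E\ll s^{4/3}$ | $\theta<3/8$ | $0$ |
| $s^{4/3}\ll E\le s^{3/2}$ | $3/8<\theta\le2/5$ | $E^3/s^4$ |
| $s^{3/2}\le E\le s^2/\ln^{13}s$ | $2/5\le\theta<1/2$ | $E/s$ |

So, for this class of models, the exponent $1/2$ of [1] governs recovery of *almost all* scatterers, while recovery of *all* of them stops at $3/8$. The examples behind the lower bound fit in the same window, have a round hull, and have the least energy that the window permits, up to a constant.

We also give a condition under which exact recovery does reach $\theta<1/2$, with no assumption on the hull. It covers the Gaussian model, the cube, and $d=1$.

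Section II describes the algorithm and a small example. Section III states the results and outlines the proofs. Section IV discusses their scope. Full proofs are in Appendix A.

## II. Algorithm

### A. Notation and setting

We scale pixels to be the points of $\mathbb Z^d$, $d\ge1$, so that the image window has radius $n$. Write $k=|V|$. As in [1], $k_{\min}$ is the least positive integer with $k_{\min}(k_{\min}-1)\ge|W|-1$.

A *motion* is a map $x\mapsto\pm x+x_0$, and a *copy* of $V$ is its image under a motion. The error of an estimate $U$ is the pseudometric
$$\mathrm{err}(U,V)=\min_{\phi\text{ a motion}}|\phi(U)\,\triangle\,V|.$$
Running times count arithmetic operations and comparisons of vectors.

### B. Intersection with four random anchors

For any *anchors* $a_1,\dots,a_j\in V$,
$$\bigcap_{i\le j}(W+a_i)=V\cup F(a_1,\dots,a_j),\tag{1}$$
where $F(a_1,\dots,a_j)$ is a set of false positives, disjoint from $V$. Under an arbitrary distribution, extreme points need not resemble the rest of $V$. We therefore look for anchors that are nearly uniform in $V$. Four will be enough.

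> **Algorithm 1.** Input: $W$. Put $\Lambda=\ln k_{\min}$.
> 1. Draw $w$ uniformly from $W\setminus\{0\}$ and set $U_2=W\cap(W+w)$.
> 2. Draw a sample $Q$ of $\lceil\Lambda^7\rceil$ independent uniform elements of $W$.
> 3. Scan $y\in U_2$ in uniformly random order, computing $U_3(y)=U_2\cap(W+y)$. Call $y$ *acceptable* if $|U_3(y)|\le(1+\Lambda^{-6})k_{\min}$ and $Q\subseteq\mathrm{diff}(U_3(y))$. Stop at the first acceptable $y$, and report failure if there is none.
> 4. Draw $z$ uniformly from $U_3(y)$ and return $U_3(y)\cap(W+z)$.

Sorting $W$ and step 1 take $O(k^2\log k)$ operations. By binary search, each trial in step 3 takes $O((|U_2|+k\Lambda^7)\log k)$.

### C. A pixel that no algorithm can see

The exponent $4/3$ already appears in a small example in $\mathbb Z^3$. Let $G$ be a set of $h$ integers that contains $0$ and has distinct nonzero differences. Let $K=\{-1,1,2\}$ and
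$$\Sigma=\{(a,0,y),\ (0,-a,y):a\in G,\ y\in K\}.$$
Form $V$ by adding to $\Sigma$ about $s$ random points of $G\times G\times\{0\}$.

Since $\mathrm{diff}(\Sigma)\supseteq\pm(G\times G)\times\{-3,\dots,3\}$, every point of $V$ is itself a difference of two points of $\Sigma$. Hence $W$ does not reveal whether the origin belongs to $V$. The set $\Sigma$ has about $h^2$ collisions, and the random part has about $s^4/h^4$. The two balance at $h=s^{2/3}$, where both equal $s^{4/3}$.

## III. Theoretical Results

### A. Probabilistic setting

A *model* is a function $p:\mathbb Z^d\to[0,1]$ of finite *mass* $s=\sum_xp(x)$. Each pixel $x$ belongs to $V$ independently with probability $p(x)$. With $\tilde p(x)=p(-x)$, put $\lambda=p*\tilde p$ and $D=\sum_xp(x)^2$. The *energy* of the model is
$$\mathcal E(p)=\sum_{a+b=a'+b'}p(a)p(b)p(a')p(b')=\|\lambda\|_2^2=\int_{\mathbb T^d}|\hat p|^4 .$$
Since $\max\lambda=\lambda(0)=D$ and $\sum\lambda=s^2$, we have $D^2\le\mathcal E(p)\le s^2D$.

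Let $\Delta$ count the collisions, meaning quadruples $(a,b,a',b')\in V^4$ with $a+b=a'+b'$ and $\{a,b\}\ne\{a',b'\}$. Then
$$\mathcal E(p)-2D^2\le\mathbb E\Delta\le\mathcal E(p)+2\mathcal E(p)^{3/4}.\tag{2}$$
For the left inequality, trivial quadruples contribute at most $2D^2$ to the energy. For the right one, a collision has four distinct points unless $a=b$ or $a'=b'$. Each of these two cases contributes at most $\sum_ap(a)(p*p)(2a)\le\sqrt{D\,\mathcal E(p)}$.

By Cauchy–Schwarz, a model supported in a ball of radius $n$ has energy at least of order $s^4/n^d$. The Gaussian model of [1] has $\max p=O(sn^{-d}\ln^{d/2}s)$, so its energy exceeds this by only a logarithmic factor.

### B. Main results

Put
$$\mathcal M=\min\{E^3/s^4,\ E/s\}.$$

**Theorem 1 (Lower bound).** *For each $d\ge1$ there are $c,C>0$ with the following property. Suppose $Cs^{4/3}\le E\le s^2/C$ and $n^d\ge Cs^4/E$. Then there is a model of mass $s$ and energy at most $E$, supported in the ball of radius $n$, such that every estimator $U$ computed from $W$ satisfies*
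$$\mathbb P\big(\mathrm{err}(U,V)\le c\mathcal M\big)\le e^{-c\mathcal M}+C\sqrt E/s .$$
*The estimator may be randomized and may know the model. If $E=o(s^2)$, the models can be chosen so that $\mathrm{conv}(V)/n$ converges to the unit ball.*

**Theorem 2 (Matching upper bound).** *For each $\delta>0$ there is $C_\delta$ such that the following holds for all sufficiently large $s$. Let $p$ have mass $s$ and energy at most $E$, where $s\le E\le s^2/\ln^{13}s$. With probability at least $1-\delta$, every $U$ with $\mathrm{diff}(U)=W$ and $|U|\le k$ satisfies $\mathrm{err}(U,V)\le C_\delta\mathcal M$. In particular, every solution of minimum size does.*

**Theorem 3 (Nearly linear time).** *In the setting of Theorem 2, suppose that $E\le s^{3/2}/\ln^4s$. With probability at least $1-\delta$, Algorithm 1 stops after $O(k^2\log k)$ operations and returns a copy of $V$ together with at most $C_\delta E^3/s^4$ other points.*

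When $E=o(s^{4/3})$, the last bound is below $1$ and recovery is exact. Taking $E=Cs^4/n^d$ in Theorem 1 gives the other half of the next statement.

**Corollary 4.** *Fix $d\ge1$ and $\theta>0$, and let $s=n^{d\theta}$ with $n\to\infty$.*

1. *If $\theta<3/8$, Algorithm 1 returns a copy of $V$ with probability tending to $1$ for all models of mass $s$ and energy at most $s^4n^{-d+o(1)}$.*
2. *If $3/8<\theta<1/2$, there are models of mass $s$ and energy $O(s^4n^{-d})$, with $\mathrm{conv}(V)/n$ converging to the unit ball, for which every estimator returns a copy of $V$ with probability tending to $0$.*

We now outline the upper bounds. For $\eta\in(0,\infty]$, define
$$R_\eta(\ell)=\#\{(a,b,c)\in V^3:\ a+b-c=\ell,\ c\notin\{a,b\},\ \lambda(b-c)\le\eta\}$$
and $q_\eta=p*(\lambda\mathbf 1_{\lambda\le\eta})$. Write $R=R_\infty$ and $q=q_\infty$. If $\ell\notin V$, the condition $c\notin\{a,b\}$ is automatic, so
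$$\#\{a\in V:\ \ell-a\in W,\ \lambda(\ell-a)\le\eta\}\le R_\eta(\ell).\tag{3}$$

Four uniform anchors therefore leave at most $k^{-4}\sum_\ell R(\ell)^4$ false positives on average. The Hausdorff–Young inequality gives
$$\sum_\ell q(\ell)^4\le\|\hat q\|_{4/3}^4=\Big(\int|\hat p|^4\Big)^3=\mathcal E(p)^3.\tag{4}$$
This is the source of the rate $E^3/s^4$. The next lemma transfers the bound from $q$ to $R$.

**Lemma 5.** *There is an absolute constant $C$ such that, for every model with $s\ge1$ and every $\eta$,*
$$\mathbb E\sum_\ell\big(R_\eta(\ell)-216\,q_\eta(\ell)\big)_+^4\le Cs\big(D^2\mathcal E(p)+s^2\big).$$

We must also exclude solutions that are unrelated to $V$.

**Lemma 6 (Rigidity).** *In the setting of Theorem 2, the following holds with probability at least $1-\delta$. For every $U$ with $|U|\le k$ and $|W\setminus\mathrm{diff}(U)|\le k^2/\ln^5s$, there is a motion $\phi$ with $|\phi(U)\cap V|\ge k/2$. If $W\subseteq\mathrm{diff}(U)$, then also $|\phi(U)\triangle V|\le C_\delta E/s$.*

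Finally, call a pixel $\ell$ *ambiguous* if $R(\ell)\ge k/4$, and let $\mathcal A$ be the set of ambiguous pixels.

**Lemma 7.** *Suppose that $\mathrm{diff}(U)=W$, that $|U\cap V|\ge k/2$, and that $4|\mathcal A|^2+2\sqrt{|\mathcal A|\Delta}\le k/4$. Then $U\triangle V\subseteq\mathcal A$.*

Lemmas 6 and 7 give the two branches of $\mathcal M$.

### C. Variations on the main results

By Corollary 4, a round hull and few collisions do not suffice for exact recovery up to $\theta=1/2$. A bound on $D$, the expected number of pixels shared by two independent samples, does suffice.

**Theorem 8.** *For each $\varepsilon>0$ there is a deterministic algorithm, using $O_\varepsilon(k^2\log k)$ operations, that returns a copy of $V$ with probability tending to $1$ as $s\to\infty$, uniformly over all $d\ge1$ and all models with $D\le s^{-\varepsilon}$.*

Since $D\le s\max p$, this covers the Gaussian model and the uniform model on a cube for every $\theta<1/2$.

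The construction for Theorem 1 occupies some pixels with probability one. That feature is not responsible for the exponent $3/8$.

**Proposition 9.** *Fix $d\ge1$ and $3/8<\theta<1/2$, and let $s=n^{d\theta}$. For some $\alpha>0$, there are models in the ball of radius $n$ with mass $(1+o(1))s$, energy $O(s^4n^{-d})$ and $\max p\le n^{-\alpha}$ for which every estimator returns a copy of $V$ with probability tending to $0$.*

## IV. Discussion

### A. Comparison with MISTR and TSPR

Theorem 1 does not contradict the Gaussian theorem of [1]. It shows that the proposed extension to all processes with a round hull needs another hypothesis, and that minimal energy is not enough. Theorem 8 supplies a sufficient hypothesis, for a different algorithm. It also shows that nearly linear time for $\theta<1/2$ is available on the line, where [1] quotes $O(k^4)$ for TSPR. The constant in Theorem 8 is very large, and we make no claim about practical speed.

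### B. Limits of the results

The lower bounds concern estimators that see only $W$. The values of the autocorrelation can carry more information.

The upper bounds need randomness. Because $\mathcal E(p)\ge D^2$, a deterministic set has energy at least $s^2$ and is not covered.

Above $E=s^{3/2}/\ln^4s$, our estimator is a solution of minimum size, and we do not give an efficient way to compute it. Theorem 2 also leaves open the range $s^2/\ln^{13}s<E\le s^2$.

## V. Conclusion

For independent pixels with arbitrary probabilities, exact support recovery has its energy threshold at $s^{4/3}$, far below the level $s^2$ at which most differences collide. Above the threshold, and up to $s^2/\ln^{13}s$, the minimax error has order $\min(E^3/s^4,E/s)$. Below it, the intersection of four translates of the difference set recovers the support with high probability.

## Appendix A. Proofs

Throughout, $L=\ln s$. Let $r_-(w)$ and $r_+(w)$ count the ordered pairs in $V$ with difference $w$ and with sum $w$, respectively. From the definition of $\Delta$,
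$$\Delta=\sum_{w\ne0}r_-(w)(r_-(w)-1)\ \ge\ \sum_wr_+(w)(r_+(w)-2)_+ .\tag{5}$$
Consequently,
$$|W|-1\ge k(k-1)-\Delta,\qquad 0\le k-k_{\min}\le\Delta/k.\tag{6}$$

### I. Proof of Theorem 1

Implied constants depend only on $d$, and intervals consist of integers. Put $E_0=c_1E$. We first fix $c_1$ small, and then take $C$ large.

We use Singer's theorem [10]: for each prime $u$ there is a set of $u+1$ residues modulo $u^2+u+1$ that represents every nonzero residue exactly once as a difference.

**Step 1: ingredients.** By Bertrand's postulate, choose primes $u,u'$ so that $m=u^2+u+1$ and $h=u'+1$ satisfy
$$m^d\asymp E_0^3/s^4,\qquad h^d\asymp s^2/E_0 .$$
Then $h$ is large, $h^{2d}m^d\asymp E_0$, and $h^{4d}m^d\asymp s^4/E_0$.

A translate of the Singer set for $u'$ gives a set $G\subset[0,h^2)$ of $h$ integers that contains $0$ and has distinct nonzero differences. Put
$$A=12m\,G^d,\qquad B=24mh^2\,G^d,\qquad I=[0,m)^d .$$

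Let $K_1$ consist of the integers in $[-3m,3m)$ whose residues modulo $m$ lie in the Singer set for $u$, and put $K=K_1^d$. Every $z\in[0,5m]$ is a difference of two elements of $K_1$: take the smaller one in $[-3m,-2m)$ with the appropriate residue. Hence
$$\mathrm{diff}(K)\supseteq J:=[-5m,5m]^d .$$
A difference in $K_1$ has at most $6$ representations, unless it is one of $11$ multiples of $m$, which have at most $6(u+1)$ each. Identifying sets with their indicators, we obtain
$$\mathcal E(K)=O(m^d),\qquad \mathcal E(A)=\mathcal E(B)\le(2h^2)^d,\qquad\mathcal E(I)\le m^{3d}.$$

The sets $A+K$, $-B+K$ and $A+B+I$ lie within distance $O(mh^4)\le n/4$ of the origin. Let $H$ be any set of at most $h^{d/2}$ lattice points with norms in $[n/2,\ n-3\sqrt d\,m]$.

**Step 2: the model.** Define three disjoint sets:
$$\Sigma=(A\cup(-B)\cup H)+K,\qquad X=I\setminus K,\qquad P=(A+B+I)\setminus(\Sigma\cup X).$$
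We have $|\Sigma|=O(h^dm^{d/2})=O(\sqrt{E_0})$, $|X|=m^d-(u+1)^d\ge m^d/2$, and $|P|\asymp h^{2d}m^d\asymp E_0$.

Let $\mu=\min\{|X|/2,\ E_0/s\}$, which is comparable to $\mathcal M$ once $c_1$ is fixed. Set
$$p=1\text{ on }\Sigma,\qquad p=\frac{\mu}{|X|}\text{ on }X,\qquad p=\frac{s-|\Sigma|-\mu}{|P|}\text{ on }P,$$
and $p=0$ elsewhere. For large $C$ these values lie in $[0,1]$. The mass is $s$, and the support lies in the ball of radius $n$.

If $E=o(s^2)$, then $h\to\infty$ and $m/n\to0$. We may then take $H/n$ to converge to the unit sphere, which gives the statement about the hull.

**Step 3: energy.** Consider an equation $x_1+x_2=x_3+x_4$ in $A\pm B+[-3m,3m)^d$. Reducing modulo $12m$ and then modulo $24mh^2$ splits it into one equation for each summand. So energy is multiplicative over these summands.

The functional $\mathcal E^{1/4}$ is a norm, and it is monotone on nonnegative functions. Also
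$$p\le\mathbf 1_{A+K}+\mathbf 1_{-B+K}+\mathbf 1_{H+K}+O\Big(\frac s{h^{2d}m^d}\Big)\mathbf 1_{A+B+I}+O\Big(\frac\mu{m^d}\Big)\mathbf 1_I .$$
The first three terms have energy $O(h^{2d}m^d)$, using $\mathcal E(H+K)\le|H|^4\mathcal E(K)$ for the third. The fourth has energy $O(s^4h^{-4d}m^{-d})$, and the fifth has energy $O(\mu^4m^{-d})$. Each is $O(E_0)$. So $\mathcal E(p)\le E$ for small $c_1$.

**Step 4: $X$ is invisible.** Put $N=(A+B)\cup(-B)\cup H$. Since $0\in A\cap B$, we have $\mathrm{diff}(\Sigma)\supseteq N+J$, and $p$ is supported in $N+[-3m,3m)^d$. Thus $v-x\in\mathrm{diff}(\Sigma)$ for all $v\in V$ and $x\in X$. It follows that
$$W=\mathrm{diff}(V\setminus X).$$

**Step 5: resampling.** Obtain $V'$ from $V$ by resampling the pixels of $X$. Then $Y=|V\triangle V'|$ is binomial with mean in $[\mu,2\mu]$. The Chernoff bound gives $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$.

Suppose $\mathrm{err}(V,V')<Y$. Then some motion $\psi\ne\mathrm{id}$ has $|\psi(V)\triangle V|<2Y$, so $|\psi(V)\cap V|>k-Y$. Unless $k<s/2$ or $Y>s/4$, this intersection has more than $s/4$ points. Its size is a value of $r_+$, or of $r_-$ at a nonzero vector, so (5) gives $\Delta\ge(s/4)(s/4-2)$. By Chebyshev's and Markov's inequalities and (2), these three possibilities have total probability $O(E/s^2)$.

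Condition on $V\setminus X$ and on the estimator's random choices. By Step 4, $U$ is then fixed, while $V$ and $V'$ are independent and identically distributed. Jensen's inequality and the triangle inequality give
$$\mathbb P\big(\mathrm{err}(U,V)\le\mu/4\big)^2\le\mathbb P\big(\mathrm{err}(V,V')\le\mu/2\big)\le e^{-\mu/8}+O(E/s^2).$$
Taking square roots proves the theorem. ∎

### II. Proof of Lemma 5

**Step 1: one sum.** Let $Y=\sum_x\xi(x)f(x)$, where $f\ge0$ and the $\xi(x)$ are independent Bernoulli variables with means $\pi(x)$. We claim that
$$\mathbb E(Y-2\mathbb EY)_+^4\le5^4\sum_x\pi(x)f(x)^4.\tag{7}$$

Scale so that the sum on the right is $1$. Split $Y=Y'+Y''$ according to whether $f\le1$ or $f>1$. We have $\mathbb Ee^{Y'}\le e^{(e-1)\mathbb EY'}\le e^{2\mathbb EY}$. Since $t_+^4\le24e^t$, it follows that $\mathbb E(Y'-2\mathbb EY)_+^4\le24$.

Next, expand $\mathbb E(Y'')^4$ over the $15$ partitions of four indices. Each partition contributes at most a product of sums $\sum_{f>1}\pi f^j$ with $j\le4$, and each such sum is at most $1$. So $\mathbb E(Y'')^4\le15$. Now (7) follows from $24^{1/4}+15^{1/4}<5$.

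For a random function $g$ on $\mathbb Z^d$, write $[g]=(\mathbb E\|g\|_4^4)^{1/4}$, which is a norm. Suppose $Y(\ell)=\sum_x\xi(x)f(\ell,x)$, where $0\le f(\ell,x)\le g(\ell-\alpha x)$ for an integer $\alpha$. Suppose also that $(f,g)$ is independent of $\xi$ and that $\sum\pi\le s$. Let $\bar Y$ be $Y$ with $\xi$ replaced by $\pi$. Applying (7) conditionally and summing over $\ell$ gives
$$[(Y-2\bar Y)_+]\le5s^{1/4}[g].\tag{8}$$

**Step 2: two factors.** Put $\Gamma=D^2\mathcal E(p)+s^2$. Fix a coloring of the pixels with three colors. Let $\xi_i$ be the indicator of the points of $V$ with color $i$, and let $p_i=\mathbb E\xi_i\le p$. The $\xi_i$ are independent. Let $h_i$ denote either $\xi_i$ or $p_i$, so that $[h_i]\le s^{1/4}$.

For $i\ne j$ and $(\alpha,\beta)\in\{(1,1),(1,-1),(2,-1)\}$, consider
$$g(\ell)=\sum_{\alpha a+\beta b=\ell}h_i(a)h_j(b).$$
Let $g_0$ be the same sum with both factors replaced by $p$. Cauchy–Schwarz gives $\|g_0\|_\infty\le D$ and, on the Fourier side, $\|g_0\|_2^2\le\mathcal E(p)$. At most two applications of (8) yield
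$$[g]\le4\|g_0\|_4+15\sqrt s\le19\,\Gamma^{1/4}.\tag{9}$$

**Step 3: three factors.** For $j=0,1,2,3$, let
$$\Phi_j(\ell)=\sum_{a+b-c=\ell,\ \lambda(b-c)\le\eta}h_1(a)h_2(b)h_3(c),$$
where $h_i=p_i$ for $i\le j$ and $h_i=\xi_i$ otherwise. Then $\Phi_3\le q_\eta$, and
$$\Phi_0-8\Phi_3=(\Phi_0-2\Phi_1)+2(\Phi_1-2\Phi_2)+4(\Phi_2-2\Phi_3).$$
Apply (8) to each bracket, taking for $g$ the unrestricted convolution of the other two factors. By (9),
$$[(\Phi_0-8q_\eta)_+]=O((s\Gamma)^{1/4}).$$

Now average over a uniformly random coloring. The number of triples in $R_\eta$ with distinct entries is $27$ times the average of $\Phi_0$. The number with $a=b$ is at most $9$ times the average of a function $g$ with $(\alpha,\beta)=(2,-1)$. Convexity and (9) complete the proof. ∎

### III. Proof of Lemma 6

From here through Section V of this appendix, implied constants may depend on $\delta$. Put $t=\lceil6L\rceil+1$, $\eta_1=L^{-4}/1000$ and $\eta_2=1/2000$. Call $V$ *typical* if the following hold.

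- **(T1)** $s/2\le k\le2s$ and $\Delta=O(E)$.
- **(T2)** $\sum_\ell R(\ell)^j=O(s^{4-j}E^{j-1})$ for $j=2,3,4$. In particular, $|\mathcal A|=O(E^3/s^4)$.
- **(T3)** For $\eta\in\{\eta_1,\eta_2\}$, the set $Z_\eta=\{\ell:R_\eta(\ell)>217\eta s\}$ has size $O(E^2\eta^{-4}s^{-3})$.
- **(T4)** There are no vectors $y_0,\dots,y_t$ and $t(t+1)$ distinct points $a_{ij},b_{ij}\in V$ such that $a_{ij}-b_{ij}=y_j-y_i$ and $\lambda(y_j-y_i)\le1/e$ for all $0\le i<j\le t$.

**Step 1: $V$ is typical with probability at least $1-\delta/2$.** Property (T1) follows from (2) and the inequalities of Chebyshev and Markov.

Since $D^2\le E$ and $s\le E$, the bound in Lemma 5 is $O(sE^2)$. Together with $q_\eta\le\eta s$, Markov's inequality gives (T3). It also gives $\|f\|_4^4=O(sE^2)$ for $f=(R-216q)_+$.

The case $j=4$ of (T2) now follows from (4). For $j=2$, Young's inequality gives $\|q\|_2^2\le s^2E$. Since $\|f\|_1\le k^3$, Hölder's inequality gives
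$$\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}=O\big(s^2(sE^2)^{1/3}\big)=O(s^2E).$$
The case $j=3$ follows by Cauchy–Schwarz.

For (T4), we bound the expected number of forbidden families of points. The pairs $(a_{0j},b_{0j})$ contribute at most $s^{2t}$ and determine every $y_j-y_i$. Each other pair contributes at most $\lambda(y_j-y_i)\le1/e$. The expectation is thus at most $s^{2t}e^{-t(t-1)/2}\le s^{-t}$.

We prove the conclusion of the lemma for every typical $V$.

**Step 2: $U$ meets some copy of $V$ in at least $kL^{-4}$ points.** Suppose not. For each nonzero $w\in W\cap\mathrm{diff}(U)$ with $\lambda(w)\le1/e$, *mark* one pair $(y,y')\in U^2$ with $y'-y=w$. Also choose one pair $(a,b)\in V^2$ with $a-b=w$, and call it the *witness* of the marked pair.

At most $e^2E$ vectors have $\lambda>1/e$. By (6), there are therefore at least $(1-2L^{-5})k^2$ marked pairs. In particular $|U|\ge k/2$.

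Draw $y_0,\dots,y_t$ independently and uniformly from $U$. We bound three kinds of bad event.

1. A given pair $(y_i,y_j)$, $i<j$, is unmarked with probability at most $2L^{-5}$, because $|U|\le k$.
2. Take two disjoint index pairs, and condition on the first being marked with witness $(a,b)$. At most $4k$ witnesses contain $a$ or $b$, and each belongs to one marked pair. So the second pair has a witness meeting $\{a,b\}$ with probability at most $16/k$.
3. Take index pairs $\{i,j\}$ and $\{i,l\}$, and condition on $y_i,y_j$, with witness $(a,b)$. If the second pair has a witness meeting $\{a,b\}$, then $y_l$ lies in one of the four sets $y_i\pm(V-a)$, $y_i\pm(V-b)$. These are copies of $V$, so this has probability at most $8L^{-4}$.

The total probability is $O(t^2L^{-5}+t^4/k+t^3L^{-4})=o(1)$. Hence some choice of $y_0,\dots,y_t$ has all pairs marked and all witnesses disjoint. This contradicts (T4).

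**Step 3: enlarging the overlap.** Move $U$ so that $S=U\cap V$ has at least $kL^{-4}$ points. Put $T=V\setminus S$ and $T'=U\setminus S$, so that $|T'|\le|T|$. Let $g=|W\setminus\mathrm{diff}(U)|$ and $N=|(T'-S)\cap W|$. Counting the nonzero elements of $W$ gives
$$k(k-1)-\Delta\le g+|S|(|S|-1)+|T|(|T|-1)+2N.$$
Since $k=|S|+|T|$, this says $2|S||T|\le g+\Delta+2N$.

At most $E/\eta^2$ vectors have $\lambda>\eta$. Applying (3) to each point of $T'$ gives
$$N\le E/\eta^2+k|Z_\eta|+217\eta s|T|.$$
So, for $\eta\in\{\eta_1,\eta_2\}$ with $|S|\ge500\eta s$,
$$|S||T|\le g+O\big(E\eta^{-2}+E^2\eta^{-4}s^{-2}\big).\tag{10}$$

The condition on $|S|$ holds for $\eta_1$. Since $E\le s^2L^{-13}$, the right side of (10) is then $O(s^2L^{-5})$. Thus $|T|=O(k/L)$, and $|S|\ge k/2$.

The condition now holds for $\eta_2$ as well. If $g=0$, then (10) gives $|T|=O(E/s)$, and $|U\triangle V|\le2|T|$. ∎

### IV. Proofs of Lemma 7 and Theorem 2

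*Proof of Lemma 7.* Define $S,T,T'$ as above. If $x\in T'$, then $x-S\subseteq W$, so $R(x)\ge k/2$ by (3). Hence $T'\subseteq\mathcal A$.

Fix $v\in T$. For each $a\in S$, write $v-a=y-y'$ with $y,y'\in U$. The number of $a$ for which $y$ or $y'$ lies in $T'$ is at most
$$|T'|^2+\sum_{x\in T'}\big(r_-(x-v)+r_+(x+v)\big).$$
By Cauchy–Schwarz and (5), this is at most
$$|T'|^2+3|T'|+2\sqrt{|T'|\Delta}\le k/4 .$$
So at least $k/4$ values of $a$ have $y,y'\in S$. For these, $v=a+y-y'$, and $y'\notin\{a,y\}$ because $v\notin S$. Therefore $R(v)\ge k/4$. ∎

*Proof of Theorem 2.* Let $V$ be typical. By Lemma 6, we may move $U$ so that $|U\cap V|\ge k/2$ and $|U\triangle V|=O(E/s)$. By (T1) and (T2),
$$4|\mathcal A|^2+2\sqrt{|\mathcal A|\Delta}=O(E^6/s^8+E^2/s^2).$$
This is at most $k/4$ when $E\le c_\delta s^{3/2}$, for a small constant $c_\delta$. In that case Lemma 7 also gives $|U\triangle V|\le|\mathcal A|=O(E^3/s^4)$. Otherwise $E/s\le c_\delta^{-2}E^3/s^4$, and the first bound is already $O(\mathcal M)$. ∎

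### V. Proof of Theorem 3

Fix a typical $V$, and note that $|\mathcal A|=o(\sqrt s)$. By (3), the average of $|F(a_1,\dots,a_j)|$ over $V^j$ is at most $k^{-j}\sum R^j$. For $j=2,3,4$, property (T2) bounds this by
$$O(E),\qquad O(E^2/s^2)=O(sL^{-8}),\qquad O(E^3/s^4).\tag{11}$$

**Step 1: the first two anchors.** Call a pair $(a_1,a_2)$ of distinct points of $V$ *clean* if:

- (a) $a_2-a_1$ has no other representation as a difference of points of $V\cup\mathcal A$;
- (b) $|F(a_1,a_2)|\le EL$;
- (c) $|F(a_1,a_2,a_3)|\le sL^{-7}$ for at least half of all $a_3\in V$.

Condition (a) fails for at most $\Delta+2k|\mathcal A|+|\mathcal A|^2=o(k^2)$ pairs. By (11) and Markov's inequality, (b) and (c) fail for $O(k^2/L)$ pairs. Clean pairs have distinct differences, and $|W|\le k^2$. So with probability $1-o(1)$, the vector $w$ is the difference of a clean pair.

Assume this, and translate $V$ so that $a_1=0$ and $a_2=w$. The reflection $\sigma(x)=w-x$ preserves $U_2$, and $U_3(\sigma y)=\sigma U_3(y)$.

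**Step 2: the acceptable points.** Let $a_3$ be as in (c). By (1) and (6), the set $U_3(a_3)$ contains $V$ and has size at most $k_{\min}+O(E/s)+sL^{-7}$. So $a_3$ is acceptable, and there are at least $k/2$ acceptable points.

A set whose differences miss more than $k^2L^{-5}/2$ elements of $W$ passes the test on $Q$ with probability at most $\exp(-\Lambda^7L^{-5}/2)$. There are at most $k^2$ choices of $y$. So with probability $1-o(1)$, no such set $U_3(y)$ passes. Assume this too.

Let $y$ be acceptable. Deleting at most $k\Lambda^{-6}$ points reduces $U_3(y)$ to size at most $k$ and removes at most $4k^2\Lambda^{-6}$ differences. Lemma 6 then gives a motion $\phi$ with $|\phi(U_3(y))\cap V|\ge k/2$.

Each of $\phi(0),\phi(w),\phi(y)$ differs from every point of this intersection by an element of $W$. By (3), all three lie in $V\cup\mathcal A$. Condition (a) forces $\phi\in\{\mathrm{id},\sigma\}$. Thus all but $2|\mathcal A|=o(k)$ acceptable points lie in $V\cup\sigma V$.

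**Step 3: the output.** The selected $y$ is uniform among the acceptable points. With probability $1-o(1)$, there is therefore $\phi\in\{\mathrm{id},\sigma\}$ with $a_3:=\phi(y)\in V$. If both choices work, take the identity.

Then $\phi(U_3(y))$ contains $V$ and has size $(1+o(1))k$. So $a_4:=\phi(z)\in V$ with probability $1-o(1)$. In that case $\phi$ maps the output onto $V\cup F(a_1,\dots,a_4)$.

A given quadruple arises in this way with probability at most $(2/k^2)(4/k)(1/k)=8k^{-4}$. By (11) and Markov's inequality, $|F(a_1,\dots,a_4)|\le C_\delta E^3/s^4$ outside a further event of probability $\delta/4$.

**Step 4: time.** By (b), $|U_2|=O(EL)$. The expected number of trials is $O(EL/s)$, and each costs $O(EL^2+sL^8)$. The expected cost of the scan is therefore $O(E^2L^3/s+EL^9)=o(s^2)$. With probability $1-o(1)$, the total cost is $O(k^2\log k)$. ∎

### VI. Proof of Theorem 8

Order $\mathbb Z^d$ lexicographically. Put $r_0=\lceil6/\varepsilon\rceil+2$ and $\tau=2(r_0+1)^2$.

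For every $\tau$-element subset $Y$ of the $\tau^2$ largest elements of $W$, compute $\bigcap_{y\in Y}(W+y)$. Discard it if it has more than $2k_{\min}$ points, or else if its difference set is not $W$. Return a smallest remaining set. This takes $O_\varepsilon(k^2\log k)$ operations.

**Step 1: uniqueness.** We have $\mathcal E(p)\le s^{2-\varepsilon}$ and $q\le s^{1-\varepsilon}$, and the bound in Lemma 5 is $O(s^3)$. By Markov's inequality, $\mathcal A=\emptyset$ with probability $1-O(1/s)$. Apply Lemma 6 with $E=\max\{s,s^{2-\varepsilon}\}$, and then Lemma 7. With probability tending to $1$, every solution with at most $k$ points is a copy of $V$. Also $k\le2k_{\min}$, by (6). It remains to show that a copy of $V$ is among the candidates.

**Step 2: extreme anchors.** List $V$ as $v_1>v_2>\cdots$ and as $u_1<u_2<\cdots$. If $v_i-u_j\ge\max\{v_\tau-u_1,\ v_1-u_\tau\}$, then $i,j\le\tau$. So the $\tau^2$ largest elements of $W$ include either all $v_i-u_1$ with $i\le\tau$, or all $v_1-u_j$ with $j\le\tau$. By (1) and reflection, it suffices to show that $F(v_1,\dots,v_\tau)=\emptyset$ with probability tending to $1$.

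Given $v_1,\dots,v_j$, the pixels below $v_j$ keep their original law. So $v_{j+1}$ takes any prescribed value with probability at most $\max p\le\sqrt D$. With probability $1-o(1)$, the anchors $v_1,\dots,v_\tau$ therefore satisfy no nontrivial linear relation with coefficients in $\{-3,\dots,3\}$. Condition on such anchors.

**Step 3: a false positive needs many points.** This count is in the spirit of [1], [2]. Let $\ell\in F(v_1,\dots,v_\tau)$, and write
$$\ell=v_i+b_i-c_i\quad(i\le\tau),\qquad b_i,c_i\in V,\quad c_i\notin\{v_i,b_i\}.\tag{12}$$
Let $r$ be the number of distinct non-anchors among the $b_i,c_i$. The *type* of $i$ is the pair $(b_i,c_i)$ with every anchor replaced by a blank. There are at most $(r+1)^2$ types.

For indices of the same type, the anchor terms in (12) have equal sums. As there are no small relations, these sums agree as formal combinations of the anchors. The combination for $i$ has a positive coefficient on $v_i$, and it has at most two positive coefficients. So each type occurs at most twice. Hence $\tau\le2(r+1)^2$, that is, $r\ge r_0$.

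**Step 4: first moment.** There are $O_\varepsilon(1)$ patterns of equalities among the $b_i$, the $c_i$ and the anchors. Fix one, and sum the probability of presence over the locations of its $r$ non-anchors.

Begin with an equation in (12) that contains a non-anchor. It contributes at most $s^2$ and determines $\ell$. A later equation with one new point contributes at most $\max p\le\sqrt D$. One with two new points contributes at most $\lambda(\ell-v_i)\le D$. The total is at most $s^2D^{(r-2)/2}\le1/s$. ∎

### VII. Proof of Proposition 9

Fix $0<\beta<8\theta-3$ and put $E=s^4/n^d$. Use $A,B,I,J,N$ from the proof of Theorem 1, with $H=\emptyset$, $m\asymp n^\beta$, and $mh^4$ comparable to a sufficiently small multiple of $n$. Let $V$ be the union of three independent sets with independent pixels:

- $V_1$ has density $m^{-d/2}\ln n$ on $\Omega=(A\cup(-B))+[-3m,3m)^d$;
- $V_2$ has density $m^{-d/2}$ on $I$;
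- $V_3$ has density $s/(h^{2d}m^d)$ on $A+B+I$.

Since $h^{2d}m^d\asymp n^{d(1+\beta)/2}$ and $\theta<1/2$, each density is bounded by a negative power of $n$. As in Step 3 of that proof, the three energies are $O(h^{2d}m^d\ln^4n)=o(E)$, $O(m^d)$ and $O(E)$. The first two sets have mass $o(\sqrt E)=o(s)$, and the third has mass $s$.

Each nonzero vector of $N+J$ has at least $m^d$ representations as a difference in $\Omega$. Each representation meets at most two others, so at least $m^d/3$ of them are pairwise disjoint. The vector is therefore missing from $\mathrm{diff}(V_1)$ with probability at most $\exp(-\tfrac13\ln^2n)$. By a union bound, $N+J\subseteq\mathrm{diff}(V_1)$ with probability $1-o(1)$. On this event, $W=\mathrm{diff}(V_1\cup V_3)$ whatever $V_2$ is.

Resample $V_2$ to obtain $V'$. Then $|V\triangle V'|$ is binomial with mean of order $m^{d/2}$, so it is positive and $o(s)$ with probability $1-o(1)$. Step 5 of the proof of Theorem 1 shows that $\mathrm{err}(V,V')>0$ with probability $1-o(1)$. The same conditioning argument then gives $\mathbb P(\mathrm{err}(U,V)=0)^2=o(1)$ for every estimator $U$. ∎

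## Appendix B. Notations

| Notation | Definition |
|---|---|
| $V,\ W,\ k$ | Support, its difference set, and its size |
| $p,\ s$ | Pixel probabilities and their sum |
| $\lambda,\ D$ | $p*\tilde p$ and $\sum p^2$ |
| $\mathcal E(p),\ E$ | Energy of the model, and an upper bound for it |
| $\Delta$ | Number of collisions in $V$ |
| $\mathcal M$ | $\min\{E^3/s^4,\ E/s\}$ |
| $F(a_1,\dots,a_j)$ | False positives left by the anchors $a_i$ |
| $R(\ell),\ q$ | Number of nontrivial representations $\ell=a+b-c$ in $V$, and $p*\lambda$ |
| $\mathcal A$ | Ambiguous pixels, those with $R\ge k/4$ |
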